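\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{rk}{Remark}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\Var}{Var}

\title{Critical Temperatures That No Observation Channel Can Raise:\\ Hidden Markov Ising Models on Cayley Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Herrera, Rozikov and Velasco coupled a hidden Ising ferromagnet to an observed Ising antiferromagnet of the same strength $J$ on a Cayley tree of order $k$. They located a phase transition when the observations carry no information. We ask whether an informative observation channel can produce a transition at a higher temperature. For all $k\geq2$ we prove that, if $k\tanh\beta|J|\leq1$, every channel has exactly one splitting Gibbs measure of period at most two. For $k$ above an absolute constant, there is then no other Gibbs measure at all. For such $k$, all translation-invariant splitting Gibbs measures remain extremal as long as $k\tanh^2\beta J\leq1$. Both bounds are sharp.

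These statements follow from necessary and sufficient conditions for arbitrary finite spin systems with positive weights. One number, a symmetric version of Birkhoff's cross-ratio, decides whether uniqueness holds in every constant external field, and also whether extremality does.
\end{abstract}

\section{Introduction}

Spin systems on trees are a standard testing ground for statistical mechanics and for message-passing inference. With more than two spin values, their exact thresholds are known only in special cases. The uniqueness threshold of the antiferromagnetic Potts model, for instance, was obtained for large degrees in \cite{BBBR} and for all degrees only recently \cite{WXY}.

In this paper we study the model of Herrera, Rozikov and Velasco \cite{HRV}. A hidden ferromagnetic layer and an observed antiferromagnetic layer, both of strength $J$, are joined at each vertex by an emission term, which we call the \emph{channel}. For the blank channel, which leaves the layers uncoupled, they found three translation-invariant Gibbs measures when $k\tanh\beta|J|>1$. For other channels and $k\geq2$ they obtained one symmetric solution and numerical examples. In applications the channel is usually unknown, which suggests the following question.

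\begin{center}
\emph{Can some channel create a phase transition at a temperature where neither layer has one?}
\end{center}

There are two reasons to expect that it can. Joining two ferromagnetic layers raises the critical temperature, by a factor of up to two \cite{HIO}. The same happens in the model of \cite{HRV} if the channel may alternate between even and odd vertices (Section 7). Nevertheless, for a channel that is the same at all vertices, the answer is negative.

We obtain this from a general criterion. To a positive symmetric interaction matrix $A$ of any size we attach a number $\tau(A)\in[0,1)$. We show that uniqueness holds in every constant field if and only if $k\tau(A)\leq1$. We also show that all translation-invariant splitting Gibbs measures are extremal in every constant field if and only if $k\tau(A)^2\leq1$. For the model of \cite{HRV}, $\tau(A)=\tanh\beta|J|$. Uniqueness among splitting measures of period at most two, a class which contains the translation-invariant measures of \cite{HRV}, is proved for all $k\geq2$. Uniqueness among all Gibbs measures, and extremality, are proved for $k\geq k_0$, where $k_0$ is an absolute constant that does not depend on the number of spin values. We have not been able to remove this restriction.

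The closest general result is Birkhoff's contraction theorem \cite{Bi}, together with Hopf's eigenvalue bound \cite{Ho}; see \cite{MK} for the corresponding condition in belief propagation. It gives uniqueness in all fields when $k\tau_B(A)<1$, for a coefficient $\tau_B\geq\tau$. Here $\tau_B=\tanh 2\beta|J|$, so it misses the critical temperature by a factor of two. For two spin values $\tau=\tau_B$, and both criteria follow from \cite[Chapter 12]{Ge} and \cite{BRZ}, \cite{Ma}. For larger spin sets, Formentin and K\"ulske \cite{FK} and Gu and Polyanskiy \cite{GP} derive extremality from a bound on an entropy contraction constant. Such constants in general exceed the squared second eigenvalue, and the Kesten--Stigum bound need not be sharp in a given field \cite{Sl}. Our second criterion says that it is sharp for the worst field. We take the symmetrized entropy as a Lyapunov function from \cite{FK}, where it is averaged over boundary conditions; we use it for the worst one. The link between periodic solutions and matrix norms is due to Galanis, \v Stefankovi\v c and Vigoda \cite{GSV}.

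Section 2 fixes the notation. In Section 3 we define $\tau(A)$ and compute it for the two-layer model. Sections 4, 5 and 6 treat periodic measures, arbitrary Gibbs measures and extremality. Section 7 collects the consequences for the model and for inference.

\section{Preliminaries}

{\bf Cayley tree.} Let $\Gamma^k$, $k\geq2$, be the infinite tree with all degrees equal to $k+1$. We fix a root and write $W_n$ and $V_n$ for the sphere and the ball of radius $n$ around it.

{\bf Spin systems.} Let $I$ be a finite set. An \emph{interaction} is a symmetric matrix $A=(A_{ij})_{i,j\in I}$ with positive entries, and a \emph{field} is a positive vector $w=(w_i)_{i\in I}$. Gibbs measures are defined by the Dobrushin--Lanford--Ruelle (DLR) equations for the weights
$$\prod_{\langle x,y\rangle}A_{\omega(x)\omega(y)}\prod_x w_{\omega(x)}.$$
A Gibbs measure is extremal if and only if its tail $\sigma$-field is trivial \cite[Theorem 7.7]{Ge}. Products, quotients and powers of vectors are taken coordinatewise, and $\phi A\psi=\sum_{i,j}\phi_iA_{ij}\psi_j$.

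For a positive vector $m$ put
$$P_m(i,j)=\frac{A_{ij}m_j}{(Am)_i},\qquad \pi_m(i)=\frac{m_i(Am)_i}{mAm}.$$
The stochastic matrix $P_m$ is reversible for $\pi_m$. When $m$ is fixed we drop the index, and $E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ refer to $\pi$. Thus $\langle u,Pv\rangle=(mu)A(mv)/mAm$. A \emph{density} is a function $f\geq0$ on $I$ with $Ef=1$.

{\bf Splitting Gibbs measures.} Each pair of positive vectors with
\begin{equation}\label{per}
\mu\propto w\,(A\nu)^k,\qquad \nu\propto w\,(A\mu)^k
\end{equation}
defines a Gibbs measure, namely the tree-indexed Markov chain whose law on an edge, read from its even end, is proportional to $\mu_iA_{ij}\nu_j$ \cite[Chapter 12]{Ge}. We call it a \emph{two-periodic splitting Gibbs measure} (SGM). It determines $\mu$ and $\nu$ up to scalars. If $\mu=\nu=m$, it is a translation-invariant SGM (TISGM), with transition matrix $P_m$. A TISGM always exists, by Brouwer's theorem.

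{\bf The two-layer model.} Here $I=\{-1,1\}^2$, with elements $(s,\sigma)$, and
\begin{equation}\label{Ha}
H(s,\sigma)=-J_1\sum_{\langle x,y\rangle}s(x)s(y)+J_2\sum_{\langle x,y\rangle}\sigma(x)\sigma(y)-\sum_xp(\sigma(x)\mid s(x)).
\end{equation}
At inverse temperature $\beta$ this gives
\begin{equation}\label{Aw}
A_{(s,\sigma),(s',\sigma')}=e^{\beta J_1ss'-\beta J_2\sigma\sigma'},\qquad w_{(s,\sigma)}=e^{\beta p(\sigma\mid s)}.
\end{equation}
The case analysed in \cite{HRV} is $J_1=J_2=J$. The general form appears in Remark 1 there.

\begin{rk}
We allow any real function $p$, so ``every channel'' means ``every field''. The three ratios between the entries of $w$ are the parameters $a,b,c$ of \cite{HRV}. The blank channel is $a=b=c=1$.
\end{rk}

\section{The cross-ratio of an interaction}

\begin{defn}
For nonzero vectors $\phi,\psi\geq0$ let
$$\rho(\phi,\psi)=\frac{\sqrt{(\phi A\phi)(\psi A\psi)}}{\phi A\psi}.$$
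Put
$$\Theta(A)=\max_{\phi,\psi}\max\{\rho(\phi,\psi),\rho(\phi,\psi)^{-1}\},\qquad \tau(A)=\frac{\Theta(A)-1}{\Theta(A)+1}.$$
\end{defn}

Birkhoff's coefficient $\tau_B$ is obtained in the same way from
$$\Theta_B=\max_{i,j,i',j'}\sqrt{A_{ij}A_{i'j'}/(A_{ij'}A_{i'j})}.$$
Expanding the numerator and denominator of $\rho^2$ gives $\Theta\leq\Theta_B$.

\begin{lemma}\label{spec}
Let $\tau(A)\leq t<1$, let $m$ be any positive vector, and put $Ru=t^{-1}(Pu-Eu)$.
\begin{itemize}
\item[1.] The operator $R$ is a self-adjoint contraction of $L^2(\pi)$.
\item[2.] If $t\leq\frac12$ and $Eu=0$, then $|\langle u,Ru\rangle|\leq(1-2t)\|u\|_1^2+2t\|u\|_2^2$.
\item[3.] If $t\leq\frac1{100}$, then $\|Ru\|_\infty\leq7\|u\|_1$ for all $u$.
\end{itemize}
Conversely, if $\tau(A)>t>0$, then some $P_m$ has an eigenvalue $\lambda\neq1$ with $|\lambda|>t$.
\end{lemma}

\begin{proof}
For a function $v$ let $X=\langle|v|,P|v|\rangle$ and $Y=\langle v,Pv\rangle$, and take $\phi=mv_+$, $\psi=mv_-$. Up to a common factor, $X+Y=2(\phi A\phi+\psi A\psi)$ and $X-Y=4\phi A\psi$. Hence $X-Y\leq\Theta(X+Y)$. If $\langle v,P|v|\rangle=0$, then $\phi A\phi=\psi A\psi$, and also $X+Y\leq\Theta(X-Y)$. Therefore
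\begin{equation}\label{XY}
Y\geq-tX\ \ \text{always},\qquad Y\leq tX\ \ \text{if }\langle v,P|v|\rangle=0.
\end{equation}
Let $Eu=0$. By the intermediate value theorem there is a constant $c$ for which $v=u-c$ satisfies $\langle v,P|v|\rangle=0$.

1. Since $X\leq\|v\|_2^2$, (\ref{XY}) gives $\langle u,Pu\rangle\geq-t\|u\|_2^2$ and $\langle u,Pu\rangle+c^2\leq t(\|u\|_2^2+c^2)$.

2. Part 1 improves the bound on $X$ to $X\leq(1-t)\|v\|_1^2+t\|v\|_2^2$. With $v=u$ this gives the lower bound on $\langle u,Ru\rangle$. For the upper bound take $v=u-c$, let $S=\pm1$ be its sign, and put $\alpha=E[uS]$, $\eta=ES$. Then $\|v\|_1^2=(\alpha-c\eta)^2\leq\alpha^2+2|\alpha\eta c|+c^2$, so
\begin{align*}
\langle u,Pu\rangle&\leq t(1-t)\alpha^2+t^2\|u\|_2^2+(1-t)\big(2t|\alpha\eta c|-c^2\big)\\
&\leq t(1-t)\alpha^2+t^2\|u\|_2^2+t^2\alpha^2\eta^2.
\end{align*}
By Cauchy--Schwarz, $\alpha^2\leq(1-\eta^2)\|u\|_2^2$, whence $\alpha^2\eta^2\leq\eta^2\|u\|_2^2\leq\|u\|_2^2-\alpha^2$. It remains to use $|\alpha|\leq\|u\|_1$.

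3. With $\mathbf e_i$ the coordinate vectors,
$$\frac{P(i,j)}{\pi(j)}=\frac{\rho(\mathbf e_i,m)\rho(\mathbf e_j,m)}{\rho(\mathbf e_i,\mathbf e_j)}\in[\Theta^{-3},\Theta^3],$$
and $\big(\frac{1+t}{1-t}\big)^3\leq1+7t$ for $t\leq\frac1{100}$.

For the converse choose strictly positive $\phi,\psi$ with $|\rho-1|/(\rho+1)>t$, scaled so that $\phi A\phi=\psi A\psi$. Let $m=\phi+\psi$ and $u=(\phi-\psi)/m$. Then $Eu=0$, $|u|\leq1$ and $\langle u,Pu\rangle=(\rho-1)/(\rho+1)$.
\end{proof}

\begin{thm}\label{hex}
For the interaction (\ref{Aw}) with any real $J_1,J_2$,
$$\tau(A)=\tanh\beta J_*,\qquad J_*=\max\{|J_1|,|J_2|,|J_1-J_2|\}.$$
\end{thm}

\begin{proof}
Pairs of coordinate vectors give $\rho=e^{2\beta J_1}$, $e^{-2\beta J_2}$ and $e^{2\beta(J_1-J_2)}$, so $\Theta\geq e^{2\beta J_*}$.

{\it Case: $J_1J_2\leq0$.} Here $\Theta\leq\Theta_B=e^{2\beta(|J_1|+|J_2|)}=e^{2\beta J_*}$.

{\it Case: $J_1J_2>0$.} Exchanging the layers if necessary, assume $J_1,J_2>0$. Up to a constant factor, $A=(1+t_1ss')(1-t_2\sigma\sigma')$ with $t_i=\tanh\beta J_i$. For every real vector $F$,
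\begin{align*}
FAF-t_1(sF)A(sF)&=(1-t_1^2)\Big[\big(\textstyle\sum F\big)^2-t_2\big(\sum\sigma F\big)^2\Big],\\
FAF+t_2(\sigma F)A(\sigma F)&=(1-t_2^2)\Big[\big(\textstyle\sum F\big)^2+t_1\big(\sum sF\big)^2\Big].
\end{align*}
Take $F=\phi-\psi$ and $G=\phi+\psi$. Both $(sF)A(sF)$ and $(\sigma F)A(\sigma F)$ are at most $GAG$. If we scale $\phi$ so that $\sum F=0$, the first identity gives $FAF\leq t_1GAG$, that is,
$$(1-t_1)(\phi A\phi+\psi A\psi)\leq2(1+t_1)\,\phi A\psi.$$
Hence $\rho\leq e^{2\beta J_1}$. If instead we scale so that $\phi A\phi=\psi A\psi$, the second identity gives $FAF\geq-t_2GAG$, that is, $\rho\geq e^{-2\beta J_2}$.
\end{proof}

\section{Translation-invariant and periodic Gibbs measures}

\begin{thm}\label{tper}
Let $k\geq2$ and let $A$ be any interaction. There is exactly one two-periodic SGM in every field if and only if $k\tau(A)\leq1$.
\end{thm}

\begin{proof}
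{\sl Sufficiency.} Put $t=1/k$. Let $(\mu,\nu)$ solve (\ref{per}). Since $k\geq2$, we can rescale the two vectors so that both relations are equalities. Write $\mu/\nu=e^{2kh}$, and put $m=\mu+\nu$ and $u=(\mu-\nu)/m=\tanh kh$. Then $A\mu/A\nu=e^{-2h}$, so
$$P_mu=\frac{A\mu-A\nu}{A\mu+A\nu}=-\tanh h=-\kappa u,$$
for a function $\kappa$ with $t<\kappa<1$ wherever $u\neq0$. If $u\not\equiv0$, then $\langle u,Pu\rangle<-t\|u\|_2^2$, contrary to Lemma \ref{spec}. So every two-periodic SGM is a TISGM.

Now let $\mu=w(A\mu)^k$ and $\nu=w(A\nu)^k$. The same notation gives $Pu=\kappa u$. By Lemma \ref{spec}, every eigenvalue of $P$ equals $1$ or is at most $t$. Therefore
$$0\geq\langle(1-P)u,(P-t)u\rangle=E[(1-\kappa)(\kappa-t)u^2],$$
which forces $u\equiv0$.

{\sl Necessity.} Let $k\tau(A)>1$. By Lemma \ref{spec} there are $m$ and $u$ with $Eu=0$, $\|u\|_2=1$, $P_mu=\lambda u$ and $|\lambda|>1/k$. In the field $w=m/(Am)^k$, the pair $(m,m)$ solves (\ref{per}). As in \cite{GSV}, maximize
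$$B(f,g)=\frac{\langle f,Pg\rangle}{\|f\|_{1+1/k}\|g\|_{1+1/k}}$$
over nonzero $f,g\geq0$. For a suitable choice of sign,
$$B(1+\varepsilon u,1\pm\varepsilon u)=1+(|\lambda|-1/k)\varepsilon^2+O(\varepsilon^3),$$
so a maximizer is not a pair of constants. By the case of equality in H\"older's inequality, it satisfies $f\propto(Pg)^k$ and $g\propto(Pf)^k$. Thus $(mf,mg)$ is a second solution of (\ref{per}).
\end{proof}

\section{Arbitrary Gibbs measures}

Theorem \ref{tper} does not cover boundary conditions that differ from branch to branch. We control these by entropy. For a density $f$, taken positive in the second formula, put
$$D(f)=E[f\log f],\qquad L(f)=E[(f-1)\log f].$$
For functions $\delta,\delta'$ of mean zero put
$$\Psi(\delta,\delta')=\Big\|\frac{\delta+\delta'}2\Big\|_1^2+\Big\|\frac{\delta-\delta'}2\Big\|_1^2.$$
The letter $C$ denotes absolute constants, which may change from line to line.

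\subsection{Two inequalities}

The first is a form of Pinsker's inequality for three measures. The use of Cauchy--Schwarz against a mixture is familiar from the case of two measures (see \cite{Gi}).

\begin{lemma}\label{three}
For positive densities $f,g$ and $\Psi=\Psi(f-1,g-1)$,
$$\tfrac12\big(L(f)+L(g)\big)\geq\Psi+\tfrac1{300}\Psi^2.$$
\end{lemma}

\begin{proof}
Put $h=\frac{f+g}2$, $\gamma=\frac{h-1}{h+1}$, $\epsilon=\frac{f-g}{f+g}$ and $\zeta=\frac{1+h}2$. Let $\bar E$ be the expectation with density $\zeta$. Then $h=\zeta(1+\gamma)$, $1=\zeta(1-\gamma)$ and $\bar E\gamma=0$. With $G=\bar E\gamma^2$ and $K=\bar E\epsilon^2$, Cauchy--Schwarz gives
\begin{equation}\label{up}
\Psi=\big(2\bar E|\gamma|\big)^2+\big(\bar E[(1+\gamma)|\epsilon|]\big)^2\leq4G+(1+G)K.
\end{equation}
On the other hand, $\frac12[(f-1)\log f+(g-1)\log g]$ equals
$$(h-1)\log h+\frac h2\big[(1+\epsilon)\log(1+\epsilon)+(1-\epsilon)\log(1-\epsilon)\big]-\frac12\log(1-\epsilon^2).$$
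Here $(h-1)\log h=4\zeta\gamma\operatorname{artanh}\gamma$. The three power series involved are even and have nonnegative coefficients. So the expression is at least
$$\zeta\Big[4\gamma^2+\frac43\gamma^4+(1+\gamma)\Big(\frac{\epsilon^2}2+\frac{\epsilon^4}{12}\Big)+(1-\gamma)\Big(\frac{\epsilon^2}2+\frac{\epsilon^4}4\Big)\Big]
=\zeta\Big[4\gamma^2+\frac43\gamma^4+\epsilon^2+\frac{2-\gamma}6\epsilon^4\Big].$$
Since $\frac1{2-\gamma}\leq\frac{2+\gamma}3$, Cauchy--Schwarz gives $K^2\leq\frac23\bar E[(2-\gamma)\epsilon^4]$. Hence
$$\tfrac12\big(L(f)+L(g)\big)\geq4G+\tfrac43G^2+K+\tfrac14K^2\geq\Psi+\tfrac1{12}G^2+\tfrac1{20}K^2,$$
by (\ref{up}) and $GK\leq\frac54G^2+\frac15K^2$. Finally, $\Psi^2\leq(4G+2K)^2\leq272\big(\frac1{12}G^2+\frac1{20}K^2\big)$.
\end{proof}

The gain in Lemma \ref{three} is of fourth order, while the tree recursion produces errors of third order. The next lemma shows that third moments are small whenever the linear bound is nearly attained.

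\begin{lemma}\label{rigid}
Let $\tau(A)\leq t\leq\frac14$, let $R$ be as in Lemma \ref{spec}, and let $E\delta=E\delta'=0$. Put
$$\cE=\cE(\delta,\delta')=\tfrac12\big(\|\delta\|_2^2+\|\delta'\|_2^2\big)-\langle\delta,R\delta'\rangle.$$
Then
$$\langle\delta,R\delta'\rangle\leq\Psi(\delta,\delta')+4t\cE,\qquad\|R\delta'-\delta\|_2^2\leq2\cE.$$
If $|\delta|,|\delta'|\leq M$, then $|E\delta^3|$ and $|E\delta'^3|$ are at most $16M^2\sqrt\cE$.
\end{lemma}

\begin{proof}
Let $u=\frac12(\delta+\delta')$, $v=\frac12(\delta-\delta')$ and $U=\Var|u|+\Var|v|$. Then $\frac12(\|\delta\|_2^2+\|\delta'\|_2^2)=\Psi+U$. By part 2 of Lemma \ref{spec},
$$\langle\delta,R\delta'\rangle=\langle u,Ru\rangle-\langle v,Rv\rangle\leq\Psi+2tU.$$
Thus $\cE\geq(1-2t)U\geq U/2$, which gives the first inequality. The second follows by expanding the square, since $R$ is a contraction. As $Eu=Ev=0$,
$$E\delta^3=E\big[(u+3v)(u^2-\|u\|_1^2)\big]+E\big[(3u+v)(v^2-\|v\|_1^2)\big].$$
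We have $\big|u^2-\|u\|_1^2\big|\leq2M\big||u|-\|u\|_1\big|$, and likewise for $v$. So $|E\delta^3|\leq8M^2\sqrt{2U}\leq16M^2\sqrt\cE$. For $\delta'$ replace $v$ by $-v$.
\end{proof}

We shall also use a consequence of part 3 of Lemma \ref{spec}. If $\tau(A)\leq t\leq\frac1{100}$, $g$ is a density and $z=R(g-1)$, then
\begin{equation}\label{log}
Pg=1+tz,\qquad\|z\|_\infty\leq7\|g-1\|_1\leq14,\qquad|\log Pg|\leq\tfrac87t|z|.
\end{equation}

\subsection{The uniqueness criterion}

\begin{thm}\label{tuni}
There is an absolute constant $k_0$ such that, for $k\geq k_0$ and any interaction $A$, the Gibbs measure is unique in every field if and only if $k\tau(A)\leq1$.
\end{thm}

\begin{proof}
{\sl Necessity} follows from Theorem \ref{tper}.

{\sl Sufficiency.} Put $t=1/k\leq\frac1{100}$. Fix $w$ and a vector $m\propto w(Am)^k$. Let $\cM_0$ be the set of all densities. Let $\cM_{n+1}$ consist of the densities
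\begin{equation}\label{rec}
f\propto\prod_{l=1}^kPg_l
\end{equation}
with $g_1,\dots,g_k\in\cM_n$. These compact sets decrease and contain $1$. By compactness, each $f$ in their intersection $\cM$ has the form (\ref{rec}) with all $g_l\in\cM$.

Fix the spins on $W_{\ell+n}$ and sum over those between $W_\ell$ and $W_{\ell+n}$. By induction on $n$, the effect is to replace the field at each $x\in W_\ell$ by $mf_x$, for some $f_x\in\cM_n$. If $\cM=\{1\}$, the resulting law on $V_\ell$ converges as $n\to\infty$ to a single limit, uniformly in the fixed spins. The DLR equations then give uniqueness. So it suffices to prove that $\cM=\{1\}$.

Let $r=\max_\cM\|f-1\|_1\leq2$. By (\ref{log}), the oscillation of $\log f$ is at most $16r$ for $f\in\cM$. Since $Ef=1$, this gives $|\log f|\leq16r$ and $|f-1|\leq Cr$. Let $\Lambda=\max_\cM L$. By Pinsker's inequality (Lemma \ref{three} with $f=g$),
$$r^2\leq\Lambda\leq16r^2\leq64.$$
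Choose $f=1+\delta\in\cM$ with $L(f)=\Lambda$. By (\ref{rec}), $\Lambda=\sum_lE[\delta\log Pg_l]$. Hence there is $g=1+\delta'\in\cM$ such that, with $z=R\delta'$,
$$\Lambda\leq t^{-1}E[\delta\log(1+tz)]\leq\langle\delta,R\delta'\rangle-\tfrac t2E[\delta z^2]+Ct^2r^4.$$
Write $\cE=\cE(\delta,\delta')$ and $\Psi=\Psi(\delta,\delta')$. Since $\delta z^2=\delta^3+\delta(z+\delta)(z-\delta)$, Lemma \ref{rigid} gives $|E[\delta z^2]|\leq Cr^2\sqrt\cE$. Thus
\begin{equation}\label{upper}
\Lambda\leq\langle\delta,R\delta'\rangle+Ct\big(r^2\sqrt\cE+r^4\big).
\end{equation}
In the other direction, $x\log(1+x)\geq x^2-x^3/2$ for $x>-1$. So, again by Lemma \ref{rigid},
$$\Lambda\geq\tfrac12\big(L(f)+L(g)\big)\geq\tfrac12\big(\|\delta\|_2^2+\|\delta'\|_2^2\big)-Cr^2\sqrt\cE.$$
Comparison with (\ref{upper}) gives $\cE\leq Cr^2\sqrt\cE+Cr^4$, that is, $\cE\leq Cr^4$.

Now (\ref{upper}), the first inequality of Lemma \ref{rigid} and $r^2\leq\Lambda$ give
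$$\Lambda\leq\Psi+C_1t\Lambda^2$$
for an absolute constant $C_1$. Suppose that $k>1200C_1$. Since $\Lambda\leq64$, we get $\Psi\geq\Lambda/2$. Lemma \ref{three} then gives $\Lambda\geq\Psi+\Lambda^2/1200$. The two bounds are compatible only if $\Lambda=0$.
\end{proof}

\section{Extremality of translation-invariant measures}

Fix a TISGM with transition matrix $P$, and a vertex $x$ other than the root. Let $g_n$ be the density of the conditional law of $\omega(x)$ given the spins of its descendants at distance $n$. Their mutual information is $I_n=\mathbb ED(g_n)$, where $\mathbb E$ averages over those spins. We recall two standard facts (compare \cite{FK}, \cite{GP}).

First, the $k$ branches below $x$ are conditionally independent given $\omega(x)$. Together with reversibility, this gives
\begin{equation}\label{In}
I_{n+1}\leq k\,\mathbb ED(Pg_n).
\end{equation}
Second, the mutual information between the spins in $V_\ell$ and those outside $V_{\ell+n-1}$ is at most $|W_\ell|I_n$. So if $I_n\to0$, the tail $\sigma$-field is independent of every cylinder event, and the measure is extremal.

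\subsection{Case: large $k$, arbitrary interaction}

We use Kullback's form of Pinsker's inequality \cite{Ku}: on any probability space,
\begin{equation}\label{Kul}
2D(g)\geq\chi(\|g-1\|_1),\qquad\chi(y)=y^2+y^4/18.
\end{equation}

\begin{lemma}\label{scale}
Let $g=1+\delta\not\equiv1$ be a density and let $z\not\equiv0$ have mean zero. Let $\lambda>0$ minimize $\Psi(\lambda\delta,z/\lambda)$, with minimum $\Psi_*$, and put $y=\Psi_*/\|z\|_2$. Then
$$\Psi(\delta,z)\geq\tfrac14(\lambda+\lambda^{-1})^2\Psi_*,\qquad 2D(g)\geq y^2+y^4/36.$$
\end{lemma}

\begin{proof}
Let $u=\frac12(\lambda\delta+z/\lambda)$ and $v=\frac12(\lambda\delta-z/\lambda)$. Their derivatives with respect to $\log\lambda$ are $v$ and $u$. Put $(e_1,e_2)=(\|u\|_1,\|v\|_1)/\sqrt{\Psi_*}$. At the minimum, a convex combination of the two one-sided derivatives vanishes. So there are functions $S_1,S_2$ with values in $[-1,1]$ such that
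$$S_1u=|u|,\qquad S_2v=|v|,\qquad e_1E[S_1v]+e_2E[S_2u]=0.$$
By auxiliary randomization we may assume that $S_1,S_2$ take only the values $\pm1$. This does not change $D(g)$. For $T_\pm=e_1S_1\pm e_2S_2$ we obtain
$$E[\delta T_+]=\lambda^{-1}\sqrt{\Psi_*},\qquad E[zT_-]=\lambda\sqrt{\Psi_*}.$$
The first claim follows, because
$$\sqrt{\Psi(\delta,z)}\geq E\Big[e_1S_1\frac{\delta+z}2+e_2S_2\frac{\delta-z}2\Big]=\tfrac12E[\delta T_++zT_-].$$
Multiplying the two identities gives
$$y\leq E[\delta T_+]\sqrt{\Var T_-}.$$
This bound is symmetric in the indices $1,2$, so assume $e_1\geq e_2$. Write $E[S_2\mid S_1]=\kappa_0+\kappa S_1$ with $|\kappa|\leq1$. Then
$$\Var T_-=e_2^2\Var S_2+e_1(e_1-2\kappa e_2)\Var S_1.$$

{\it Case: $e_1<2\kappa e_2$.} Here $\Var T_-\leq e_2^2$, so $y\leq e_2(e_1+e_2)\|\delta\|_1\leq\|\delta\|_1$. Now apply (\ref{Kul}).

{\it Case: $e_1\geq2\kappa e_2$.} Here $\Var T_-\leq1-2\kappa e_1e_2$. Put $y_1=E[\delta S_1]$ and $y_2=E[\delta(S_2-\kappa S_1)]$, so that $E[\delta T_+]=(e_1+\kappa e_2)y_1+e_2y_2$. We have
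$$\big((e_1+\kappa e_2)^2+e_2^2\big)(1-2\kappa e_1e_2)=1-\kappa^2e_2^2\big(4e_1^2-1+2\kappa e_1e_2\big)\leq1,$$
since $4e_1^2\geq2$ and $2\kappa e_1e_2\geq-1$. Hence $y^2\leq y_1^2+y_2^2$.

In passing from $\pi$ to $g\pi$, the mean of $S_1$ changes by $y_1$. The conditional mean of $S_2$ given $S_1$ changes by an amount whose $g\pi$-average is $y_2$. For laws on $\{-1,1\}$, the $L^1$ distance is the distance between the means. The chain rule for relative entropy, (\ref{Kul}) and the convexity of $\chi$ therefore give
$$2D(g)\geq\chi(y_1)+\chi(y_2)\geq y^2+y^4/36.\qedhere$$
\end{proof}

\begin{pro}\label{sdpi}
There is an absolute constant $t_0>0$ with the following property. If $0<t\leq t_0$ and $\tau(A)\leq t$, then
$$D(P_mg)<t^2D(g)$$
for every positive vector $m$ and every density $g\not\equiv1$.
\end{pro}

\begin{proof}
Suppose not. Then $D(Pg)-t^2D(g)$ attains a nonnegative maximum at some $g=1+\delta\not\equiv1$. This $g$ is positive, because $Pg>0$ and $x\log x$ has slope $-\infty$ at $0$. With $z=R\delta$, the Lagrange condition reads
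$$\log g=t^{-1}R\log(1+tz)+\text{const}.$$
By Lemma \ref{spec} and (\ref{log}), $|\log g|\leq16\|z\|_1\leq224$. So $\|\delta\|_\infty\leq C\|z\|_1$, while $\|z\|_\infty\leq7\|\delta\|_1$. Thus the $L^1$, $L^2$ and $L^\infty$ norms of $\delta$ and $z$ all lie within absolute factors of $r=\|z\|_2\in(0,14]$.

Note that $\langle z,R\delta\rangle=r^2$, and put $\cE=\cE(z,\delta)=\frac12(\|\delta\|_2^2-r^2)$. Taylor's formula gives
$$\|\delta\|_2^2-\tfrac13E\delta^3\leq2D(g)\leq2t^{-2}D(1+tz)\leq r^2-\tfrac t3Ez^3+Ct^2r^4.$$
By Lemma \ref{rigid}, both third moments are at most $Cr^2\sqrt\cE$ in absolute value. Hence $\cE\leq Cr^2\sqrt\cE+Cr^4$, and so
\begin{equation}\label{Dup}
\cE\leq Cr^4,\qquad2D(g)\leq r^2+Ctr^4.
\end{equation}

Take $\lambda$, $\Psi_*$ and $y$ from Lemma \ref{scale}, and put $\xi=\frac14(\lambda-\lambda^{-1})^2$ and $\Delta=r^2+\cE-\Psi_*$. That lemma gives
$$(1+\xi)\Psi_*\leq\Psi(\delta,z)\leq r^2+\cE,$$
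so $\xi\Psi_*\leq\Delta$. By the triangle inequality, $\Psi_*\geq\frac12\|\delta\|_1\|z\|_1\geq r^2/C$. Therefore $\xi r^2\leq C\Delta$, and
$$\cE(z/\lambda,\lambda\delta)\leq(1+2\xi)\|\delta\|_2^2-r^2\leq2\cE+C\Delta.$$
Lemma \ref{rigid}, applied to the pair $(z/\lambda,\lambda\delta)$, now gives
$$\Delta-\cE=r^2-\Psi_*\leq Ct(\cE+\Delta).$$
For small $t$ it follows that $\Delta\leq3\cE$, and then that $r^2-\Psi_*\leq Ctr^4$. Thus $y\geq r-Ctr^3\geq r/2$ for small $t$, and Lemma \ref{scale} yields
$$2D(g)\geq r^2-Ctr^4+r^4/576.$$
This contradicts (\ref{Dup}) once $t$ is below an absolute constant.
\end{proof}

We enlarge $k_0$ so that $k_0\geq t_0^{-2}$.

\begin{thm}\label{text}
Let $k\geq k_0$ and let $A$ be any interaction. Every TISGM in every field is extremal if and only if $k\tau(A)^2\leq1$.
\end{thm}

\begin{proof}
{\sl Sufficiency.} Take $t=k^{-1/2}$. By the Markov property, $g_n$ is a backward martingale. So it converges almost surely to a density $g_\infty$, and (\ref{In}) gives $\mathbb ED(g_\infty)\leq t^{-2}\mathbb ED(Pg_\infty)$. By Proposition \ref{sdpi}, $g_\infty\equiv1$ almost surely. Hence $I_n\to0$.

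{\sl Necessity.} By the Kesten--Stigum theorem (\cite{KS}, see also \cite{MP}), a TISGM is not extremal if its transition matrix has an eigenvalue $\lambda\neq1$ with $k\lambda^2>1$. If $k\tau(A)^2>1$, Lemma \ref{spec} provides such a matrix $P_m$. It defines a TISGM in the field $m/(Am)^k$.
\end{proof}

\subsection{Case: $k\geq2$, $J_1=J_2$, $a=b$, $c=1$}

For these symmetric channels, Proposition 2 of \cite{HRV} provides a TISGM whose vector $m$ depends only on $s\sigma$. For this measure no restriction on $k$ is needed.

\begin{pro}
For every $k\geq2$ and $a>0$, this measure is extremal if $k\tanh^2\beta J<1$.
\end{pro}

\begin{proof}
Let $t=\tanh\beta|J|$. Two binary variables whose joint law has cross-ratio $e^{\pm4\beta J}$ have correlation at most $t$ in absolute value. This follows from Cauchy--Schwarz, applied to the product of the row sums and to the product of the column sums. By \cite{AG}, a channel contracts mutual information by the supremum, over input laws, of its squared maximal correlation. So a binary channel with this cross-ratio contracts it by $t^2$.

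Let $(s,\sigma)$ and $(s',\sigma')$ be the spins at a vertex and at one of its successors. Let $Y$ be the spins $n$ levels below that successor. Given $s$, the variables $Y,\sigma',\sigma$ form a Markov chain. Given $\sigma'$, so do $Y,s',s$. Writing $I(\cdot\,;\cdot)$ for mutual information, we get
$$I(Y;\sigma\mid s)\leq t^2I(Y;\sigma'\mid s),\qquad I(Y;s\mid\sigma')\leq t^2I(Y;s'\mid\sigma').$$

We claim that $s$ and $\sigma'$ are independent. Both have mean zero. On the event $s\sigma=s'\sigma'$ the edge weight is $1$, so $s\sigma'$ has mean zero there. On the complementary event $s\sigma'=-s'\sigma$, and the same conclusion follows by exchanging the ends of the edge. This proves the claim, and hence $I(Y;s)\leq I(Y;s\mid\sigma')$. Consequently,
\begin{align*}
I(Y;s,\sigma)&\leq(1-t^2)I(Y;s)+t^2I(Y;s,\sigma')\\
&\leq I(Y;s\mid\sigma')+t^2I(Y;\sigma')\leq t^2I(Y;s',\sigma').
\end{align*}
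By (\ref{In}), $I_{n+1}\leq kt^2I_n$.
\end{proof}

\section{Interpretation of the results and consequences for inference}

\subsection{The answer for the two-layer model}

Theorems \ref{hex}--\ref{text} combine into the following statement.

\begin{thm}
Consider the Hamiltonian (\ref{Ha}), and let $J_*=\max\{|J_1|,|J_2|,|J_1-J_2|\}$.
\begin{itemize}
\item[1.] For $k\geq2$, every channel has exactly one two-periodic SGM if and only if $k\tanh\beta J_*\leq1$.
\item[2.] For $k\geq k_0$, every channel has exactly one Gibbs measure if and only if $k\tanh\beta J_*\leq1$.
\item[3.] For $k\geq k_0$, all TISGMs of all channels are extremal if and only if $k\tanh^2\beta J_*\leq1$.
\end{itemize}
\end{thm}

If one layer is ferromagnetic and the other antiferromagnetic, then $J_*=\max\{|J_1|,|J_2|\}$. The thresholds are then those of the stronger layer alone, and the blank channel attains them. In the notation $\theta=e^{2\beta J}$ of \cite{HRV}, there is exactly one TISGM for all $a,b,c>0$ precisely when
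$$\frac{k-1}{k+1}\leq\theta\leq\frac{k+1}{k-1}.$$
If the layers are of the same type, then $J_*=|J_1|+|J_2|$, in agreement with the strong coupling limit in \cite{HIO}.

\begin{rk}
Our proofs give a very large value of $k_0$. For $2\leq k<k_0$ the conditions of Theorems \ref{tuni} and \ref{text} are still necessary. We do not know whether they are sufficient.
\end{rk}

\subsection{Consequences for machine learning}

In this subsection $J_1=J_2=J$.

\begin{itemize}
\item {\it Learning the channel.} Let $k\geq k_0$ and $k\tanh\beta|J|\leq1$. However the emission parameters are updated during training, the joint law of the hidden and observed spins on a finite set is asymptotically independent of distant boundary conditions.

\item {\it Belief propagation for the joint model.} Under the same assumptions, the proof of Theorem \ref{tuni} shows that the messages converge from arbitrary initial values. If all messages start from a common value, they converge for every $k\geq2$ with $k\tanh\beta|J|\leq1$. Indeed, let $f_{n+1}\propto(Pf_n)^k$ with $\|f_n\|_{1+1/k}=1$. Then
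$$\|Pf_n\|_{k+1}=\langle f_n,Pf_{n+1}\rangle\leq\|Pf_{n+1}\|_{k+1},$$
with equality only if $f_{n+2}=f_n$. So every limit point has period at most two, and it equals $1$ by Theorem \ref{tper}.

\item {\it Site-dependent channels.} It is essential that all vertices share one channel. Let $\mu$ and $\nu$ be positive vectors close to the indicators of $\{s=\sigma\}$ and $\{s\neq\sigma\}$. Use the field $\mu/(A\nu)^k$ at even vertices and $\nu/(A\mu)^k$ at odd vertices. Under the edge law proportional to $\mu_iA_{ij}\nu_j$, the correlation of $s$ and $s'$ is close to $\tanh2\beta J$. If $k\tanh2\beta|J|>1$, the necessity argument of Theorem \ref{tper}, applied to this edge law and its two marginals, produces a second Gibbs measure. Two alternating channels can therefore double the critical temperature.
\end{itemize}

\end{document}
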